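# The Limits of Variance Adaptivity in Reward-Free Exploration with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) becomes easier when the return has low variance. Reward-free algorithms with function approximation use variance estimates to weight their samples, yet their sample complexity remains of order $\epsilon^{-2}$ however reliable the optimal policy is. We determine how much of this can be saved. Let $\sigma^2$ be the variance of the return of an optimal policy. We construct $d$-dimensional linear MDPs in which every reward-free algorithm needs $\Omega(d^2\sigma/\epsilon^2+(d/\epsilon)^{3/2})$ episodes, whereas $\tilde O(d^2\sigma^2/\epsilon^2+d^2/\epsilon)$ suffice if the reward is known. We then show that these exponents are exact. For every value function class that contains the backups of all bounded functions, $\sigma/\epsilon^2+\epsilon^{-3/2}$ episodes suffice, up to logarithms and a polynomial in the horizon, the log covering number and the generalized eluder dimension. The algorithm does not need to know $\sigma$. Under ordinary Bellman completeness, $\Omega(d^2/\epsilon^2)$ episodes are needed even when $\sigma=0$.

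## 1 Introduction

In many control tasks a good policy succeeds almost every time, although a careless one has an unpredictable outcome. An agent that knows its task can exploit this by collecting data near the good policy, where the noise is small. The benchmark is Bernstein's inequality: a return with variance $\sigma^2$ can be estimated to accuracy $\epsilon$ from about $\sigma^2/\epsilon^2+1/\epsilon$ episodes.

In reward-free exploration (Jin et al., 2020), the data must be collected before the task is announced. Zhang et al. (2024) brought variance weighting to this problem under general function approximation. Their algorithm GFA-RFE uses a variance-adaptive intrinsic reward, and they state a sample complexity of $\tilde O(H^2\log N_{\mathcal F}\dim(\mathcal F)/\epsilon^2)$. This bound does not improve when the variance is small. Existing lower bounds do not explain why: the $\Omega(d^2/\epsilon^2)$ bound of Wagenmaker et al. (2022), for example, uses returns of constant variance. This leads to the following question:

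> *How much can low variance help an agent that explores without knowing the reward?*

We show that the answer lies exactly halfway, in the exponents, between the worst-case rate and the Bernstein rate. Our contributions are as follows.

- We prove a lower bound of $\Omega(d^2\sigma/\epsilon^2+(d/\epsilon)^{3/2})$ episodes. It holds in linear MDPs with two steps and dimension as small as $O(\log(1/\epsilon))$. Hence no polynomial factor in the dimension or horizon can recover the Bernstein rate.
- We prove an upper bound with the same exponents of $\sigma$ and $\epsilon$ for general function classes and every horizon. The main tool is a decoupling inequality whose weights depend on the *next state*. The result is statistical: the algorithm is not computationally efficient, and its polynomial factor does not match the lower bound.
- We show that the improvement depends on the strong form of completeness assumed by Zhang et al. (2024). Under ordinary Bellman completeness, the rate stays at $\epsilon^{-2}$ even if every optimal return is deterministic.

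**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\mathsf H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. The symbols $O$ and $\Omega$ hide absolute constants. A tilde also hides polylogarithmic factors in $d,H,K,1/\epsilon$ and $1/\delta$.

## 2 Related Work

**Table 1.** Episodes needed for reward-free exploration with total reward at most one. For a general class, $d$ bounds the log covering number and the generalized eluder dimension.

| Setting | Result | Sample complexity |
|---|---|---|
| Linear MDP, $\sigma=\Theta(1)$ | Wagenmaker et al. (2022) | $\Omega(d^2\epsilon^{-2})$ |
| Linear MDP, every $\sigma$ | **Theorem 6.1** | $\Omega(d^2\sigma\epsilon^{-2}+d^{3/2}\epsilon^{-3/2})$ |
| Complete class | Zhang et al. (2024) | $\tilde O(H^2d^2\epsilon^{-2})$ |
| Complete class | **Theorem 6.2** | $\tilde O((dH)^7(\sigma\epsilon^{-2}+\epsilon^{-3/2}))$ |
| Bellman complete class, $\sigma=0$ | **Theorem 6.6** | $\Omega(d^2\epsilon^{-2})$ |

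**Reward-free exploration.** The tabular rate is known from Jin et al. (2020), Ménard et al. (2021) and Ridel and Cohen (2026). Wagenmaker et al. (2022) and Hu et al. (2023) showed that hiding the reward in a linear MDP costs at most horizon and logarithmic factors in the worst case. Theorem 6.1 shows that on low-variance tasks it can cost a power of $1/\epsilon$. Kong et al. (2021), Chen et al. (2022) and Zhang et al. (2024) obtained $\epsilon^{-2}$ rates for general classes. Wu et al. (2022) obtained a faster tabular rate from an action gap, which we do not assume.

**Variance-dependent RL.** When rewards are observed, variance-dependent bounds are available for tabular MDPs (Zanette and Brunskill, 2019), linear MDPs (Zhao et al., 2026) and distributional function classes (Wang et al., 2024). Jia et al. (2024) proved that such bounds must involve the eluder dimension in contextual bandits. The obstruction here is different, since it persists when that dimension is polylogarithmic.

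**Techniques.** We use the information-theoretic analysis of posterior sampling (Russo and Van Roy, 2016) together with minimax duality (Bubeck et al., 2015). Measuring information about a group of models, rather than a single model, follows Liu et al. (2025). Our policy cover adapts hypothesis elimination (Jiang et al., 2017; Jin et al., 2021). Lemma B.1 adapts the counting argument of Russo and Van Roy (2013) in its $\ell_1$ form (Liu et al., 2022). Lemma B.2 uses maximal-volume interpolation (Goreinov and Tyrtyshnikov, 2001). The lower bounds use Assouad's method.

## 3 Problem Setup

### 3.1 Time-Inhomogeneous Episodic MDPs

An MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, kernels $P_h$ and a fixed initial state $s_1$. Both spaces are finite, but no bound depends on their sizes. We write $z=(s,a)$ and
$$P_hV(z)=\sum_yP_h(y|z)V(y),\qquad \mathbb V_hV=P_hV^2-(P_hV)^2.$$
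A reward $r=\{r_h\}$ is deterministic and nonnegative, and sums to at most one along every possible trajectory. Its value functions are $V_h^\pi$, $V_h^*$ and $Q_h^*$.

**Definition 3.1.** Let $\sigma(r)^2$ be the smallest variance of $\sum_hr_h(s_h,a_h)$ under an optimal deterministic policy. If $\pi^*$ attains it, the law of total variance gives $\sigma(r)^2=\mathbb E_{\pi^*}\sum_h\mathbb V_hV^*_{h+1}(z_h)$.

### 3.2 Reward-free Exploration

An algorithm explores for $K$ episodes, receives a reward from a known set $\mathcal R$, and returns a policy $\hat\pi$. It *$(\epsilon,\delta)$-learns* a family of MDPs if, for each MDP and each $r\in\mathcal R$, we have $V_1^*(s_1)-V_1^{\hat\pi}(s_1)\le\epsilon$ with probability at least $1-\delta$. Our lower bounds use this definition. Our upper bound holds for all rewards simultaneously.

### 3.3 General Function Approximation

The algorithm knows classes $\mathcal F_h\subseteq[0,1]^{\mathcal S\times\mathcal A}$. Put $\mathcal G_h=\{f-f':f,f'\in\mathcal F_h\}$. A kernel $P$ is *admissible* at step $h$ if $PV\in\mathcal F_h$ for every $V:\mathcal S\to[0,1]$.

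**Assumption 3.2 (Completeness).** Every $P_h$ is admissible, and $r_h\in\mathcal F_h$ for every $r\in\mathcal R$.

**Remark 3.3.** Zhang et al. (2024) require the first two conditional moments of $r+V$ to lie in $\mathcal F_h$ for all bounded $V$ and $r$. Taking $V=0$ shows that $r$ must be restricted if $\mathcal F_h$ is not to contain every function. With $r$ ranging over $\mathcal R\cup\{0\}$, their condition implies ours for the $[0,1]$-valued part of their class.

**Definition 3.4 (Generalized eluder dimension; Agarwal et al., 2023).** With regularization parameter one,
$$\dim_{\alpha,K}(\mathcal F_h)=\sup\sum_{t\le K}\min\Big\{1,\ \sup_{f\in\mathcal G_h}\frac{w_t^2f(z_t)^2}{1+\sum_{i<t}w_i^2f(z_i)^2}\Big\},$$
where the outer supremum is over points $z_t$ and weights $w_t\in(0,1/\alpha]$.

Let $\zeta=K^{-3}$, and let $\mathcal C_h\subseteq\mathcal F_h$ be a smallest $\zeta$-cover in the supremum norm. We measure complexity by
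$$d_K=\max_h\max\{1,\ \log|\mathcal C_h|,\ \dim_{\zeta,K}(\mathcal F_h)\}.$$
These are the quantities used by Zhang et al. (2024), taken at a finer resolution.

In a *$d$-dimensional linear MDP*, $P_h(y|\cdot)$ and $r_h$ are linear in known features $\phi_h\in\mathbb R^d$. The $[0,1]$-valued linear functions then satisfy Assumption 3.2. The usual volume and elliptical potential bounds give $d_K=O(d\log K)$, also for any subclass.

## 4 Hard Instances

### 4.1 Construction: Doors That May Jam

The agent approaches one of $M$ doors at the first step, which may cause doors to jam. At the second step it tries any door. The task specifies the desired door.

Given $d,\epsilon,\sigma$, set
$$k=\lfloor(d-1)/2\rfloor,\qquad \eta=40\epsilon,\qquad \gamma=\eta/k,\qquad \varsigma=\sqrt{\sigma^2+\gamma}.$$
Let $\Delta(\cdot,\cdot)$ be the fraction of coordinates in which two sign vectors differ. It is affine in each argument. Door $u$ has a known label $c_u\in\{\pm1\}^{k'}$, where $k'=\lceil16\log(1/\epsilon)\rceil$, and $\Delta(c_u,c_v)\ge1/4$ for $u\ne v$. It also has an unknown parameter $\theta_u\in\{\pm1\}^k$.

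A state is a set $Y\subseteq[M]$ of jammed doors, and $s_1=\emptyset$. An action is a pair $(u,x)\in[M]\times\{\pm1\}^k$. At step 1, door $v$ jams with probability
$$p_v(u,x)=p_0\,\Delta(c_u,c_v)+\sigma^2+\eta\,\Delta(x,\theta_v).\tag{1}$$
All later transitions lead to $\emptyset$. Task $v\in[M]$ pays only at step 2:
$$r_2^v(Y,(u,x))=\begin{cases}1-\Delta(c_u,c_v),&u\notin Y,\\ 3/4,&u\in Y.\end{cases}$$
We use two joint laws for the jams.

- **Family I.** At most one door jams. Here $M=\lceil1/\varsigma\rceil$ and $p_0=1/(4M)$.
- **Family II.** The doors jam independently. Here $\sigma=0$, $M=\lceil1/\gamma\rceil$ and $p_0=1/4$.

Family I is a linear MDP with features
$$\phi_1=(1,c_u,x),\qquad \phi_2=(1,\ \mathbf 1[u\in Y],\ c_u\mathbf 1[u\notin Y]),\qquad \phi_h=1\ \ (h>2).$$

### 4.2 Intuition: Low-Noise Data Cannot Be Shared

Consider learning one bit of $\theta_v$ in Family I. Approaching door $v$ yields information at most about $\gamma^2/\varsigma^2$. An agent that does not know $v$ does so in only a $1/M$ fraction of its episodes, on average over $v$. Approaching another door yields information about $M\gamma^2$. Our choice $M\approx1/\varsigma$ balances the two at $\gamma^2/\varsigma$, so the standard deviation takes the place of the variance.

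## 5 Algorithm

Put $n=\lceil2d_K\rceil$, so that $|\mathcal C_h|\le2^n$. Let $D=\lceil d_K(2+\log K)\rceil$ and $\Lambda=\lceil\log_2K\rceil$.

### 5.1 Exploration Phase: A Policy Cover and Pessimistic One-Step Estimates

**Policy cover.** Set
$$T_0=\Big\lfloor\frac K{2\Lambda}\Big\rfloor,\quad C_0=6HD,\quad L_0=3n+\log\frac{12H\Lambda}{\delta},\quad \rho_0=\frac{192C_0^2L_0}{T_0}.$$
A *hypothesis* is a tuple $q=(f_1,\dots,f_h)\in\mathcal C_1\times\dots\times\mathcal C_h$ of any length $h\le H$. Write $V_j^q=\max_af_j(\cdot,a)$ and $V^q_{h+1}=0$. The tests at step $j$ are
$$\Psi_j=\{1,-1\}\cup\{\operatorname{sign}(f-f'):f,f'\in\mathcal C_j\}.$$

For each level $\rho\in\{1/2,1/4,\dots\}$ with $\rho\ge\rho_0$, start with no data and put $B=T_0\rho/C_0$. After $t$ episodes, $q$ is *alive* if $V_1^q(s_1)\in(\rho,2\rho]$ and
$$\sum_{i\le t}\psi(z_j^i)\big(f_j(z_j^i)-V^q_{j+1}(s^i_{j+1})\big)\le B\quad\text{for all }j\le h,\ \psi\in\Psi_j.\tag{2}$$
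In each episode, play the greedy policy of an alive hypothesis, acting arbitrarily after its last step. The level ends when none is alive, or after $T_0$ episodes.

The mixture $\bar\pi$ gives weight $1/(\Lambda T_0)$ to the policy of each episode played, and the remaining weight to an arbitrary policy. Let $\nu_h$ be its state distribution at step $h$.

**One-step estimation.** Fix a step, a finite set $\mathcal V\subseteq[0,1]^{\mathcal S}$ and $\kappa\in(0,1]$. Consider the following game. Nature picks an admissible kernel $P$, a state distribution $\nu$ and a hidden $V\in\mathcal V$. For $T$ rounds, the learner sees $s\sim\nu$, chooses $a$ and sees $y\sim P(\cdot|s,a)$. It then outputs a function $\hat f_W:\mathcal S\times\mathcal A\to\zeta\mathbb Z\cap[-1,1]$ for every $W\in\mathcal V$. Its loss is $\mathbb E_{s\sim\nu}\operatorname{err}_V(s)$, where
$$\operatorname{err}_V(s)=\max_a\operatorname{dist}\Big(\hat f_V(s,a),\ \big[PV(s,a)-2\kappa\mathbb VV(s,a),\ PV(s,a)\big]\Big).\tag{3}$$
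Thus the learner may underestimate a noisy action at no cost.

There are finitely many deterministic strategies, so some mixed strategy minimizes the worst-case expected loss. The routine $\mathsf{Estimate}(h,\mathcal V,\kappa)$ runs this strategy $R$ times independently and returns the pointwise medians. Each round uses one episode, which follows $\bar\pi$ up to step $h$.

Let $R$ be the least odd integer exceeding $32(Hn+\log(2H\Lambda/\delta))$, and set
$$T=\Big\lfloor\frac K{2\Lambda HR}\Big\rfloor,\quad L=(H+n+2)n,\quad \Gamma=\frac{D^2L}T,\quad \tau_0=(64H^2\Gamma)^{1/3}.$$
A *scale* is a number $\tau\in\{1,1/2,\dots\}$ with $\tau\ge\tau_0$, and serves as a guess for $\sigma(r)$. Put $\kappa_\tau=\sqrt{\Gamma/\tau^3}$, which is at most $1/(8H)$.

For each scale, start from $\mathcal V_{H+1}=\{0\}$. For $h=H,\dots,1$, obtain $\{\hat f_{h,V}\}$ from $\mathsf{Estimate}(h,\mathcal V_{h+1},\kappa_\tau)$, and set
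$$\mathcal V_h=\Big\{\operatorname{clip}_{[0,1]}\max_a(\tilde r+\hat f_{h,V})(\cdot,a):\ \tilde r\in\mathcal C_h,\ V\in\mathcal V_{h+1}\Big\}.$$
Then $|\mathcal V_h|\le2^{Hn}$. There are at most $\Lambda$ levels and $\Lambda$ scales, so exploration uses at most $K$ episodes.

### 5.2 Planning Phase: Selecting the Scale

Given $r$, choose $\tilde r_h\in\mathcal C_h$ within $\zeta$ of $r_h$. For each scale, start from $\hat V_{H+1}=0$ and compute
$$\hat Q_h=\tilde r_h+\hat f_{h,\hat V_{h+1}},\qquad \hat V_h=\operatorname{clip}_{[0,1]}\max_a\hat Q_h(\cdot,a)\in\mathcal V_h.$$
Return the greedy policy of the scale that maximizes $\hat V_1(s_1)-\beta_\tau$, where
$$\beta_\tau=H\big(20000\,C\sqrt{\Gamma\tau}+7\rho_0\big),\qquad C=8\Lambda C_0.$$

## 6 Theoretical Results

We begin with the lower bound.

**Theorem 6.1.** There is an absolute constant $c>0$ with the following property. Let $H\ge2$, $\sigma\in[0,1/2]$ and $e^{-cd}\le\epsilon\le c/d$. There is a family of $d$-dimensional linear MDPs, with common features and rewards, in which $\sigma(r)\le\sigma$ for every MDP and reward. Every algorithm that $(\epsilon,1/10)$-learns this family needs
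$$K\ge c\Big(\frac{d^2\sigma}{\epsilon^2}+\Big(\frac d\epsilon\Big)^{3/2}\Big).$$

The next theorem shows that nonlinear classes and longer horizons cannot force worse exponents.

**Theorem 6.2.** Under Assumption 3.2, with probability at least $1-\delta$, the algorithm of Section 5 satisfies, for all $r\in\mathcal R$,
$$V_1^*(s_1)-V_1^{\hat\pi}(s_1)\le\tilde O\bigg(\sqrt{\frac{(d_KH)^7\sigma(r)}K}+\Big(\frac{(d_KH)^7}K\Big)^{2/3}\bigg).$$

Together the two theorems give the following.

**Corollary 6.3.** Consider problems satisfying Assumption 3.2 with $d_K=\tilde O(d)$ and $\sigma(r)\le\sigma$. In the parameter range of Theorem 6.1, their minimax sample complexity is
$$\frac\sigma{\epsilon^2}+\frac1{\epsilon^{3/2}},$$
up to a factor polynomial in $d$, $H$ and $\log(1/\epsilon)$.

**Remark 6.4.** Take $d=\Theta(\log(1/\epsilon))$ and consider bounds of the form $\operatorname{poly}(d,H)\,\tilde O(\sigma^a\epsilon^{-2}+\epsilon^{-b})$ with $a>0$ and $b<2$. Setting $\sigma=0$ in Theorem 6.1 forces $b\ge3/2$. Setting $\sigma=\epsilon^t$ with $0<t<2-b$ forces $a\le1$.

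**Remark 6.5.** The difficulty comes from hiding the reward. If $v$ is known, play $(v,x)$ with $x$ uniform. The statistic $x_i\mathbf 1[v\in Y]$ has mean $-\gamma\theta_{v,i}/2$ and second moment at most $\sigma^2+\eta$. By Bernstein's inequality, $\tilde O(d^2\sigma^2/\epsilon^2+d^2/\epsilon)$ episodes identify $\theta_v$, and hence the optimal policy, in either family.

Finally, call $\mathcal F$ *Bellman complete* if $r_h+P_h\max_af(\cdot,a)\in\mathcal F_h$ for all $r\in\mathcal R$ and $f\in\mathcal F_{h+1}$, where $\mathcal F_{H+1}=\{0\}$.

**Theorem 6.6.** For $H,d,\epsilon$ as in Theorem 6.1, there is a family of MDPs with a common Bellman complete class such that $d_K=O(d\log K)$ and $\sigma(r)=0$ for every MDP and reward. Every algorithm that $(\epsilon,1/10)$-learns it needs $K\ge cd^2/\epsilon^2$.

## 7 Conclusion

Under the completeness assumption of Zhang et al. (2024), variance adaptivity can improve $\epsilon^{-2}$ to $\sigma\epsilon^{-2}+\epsilon^{-3/2}$ and no further. Under Bellman completeness alone, it cannot improve the rate in general. The optimal polynomial in $d$ and $H$, and an efficient algorithm attaining these exponents, remain open.

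## A Proof of Theorems in Section 6

### A.1 Lower Bounds

We may assume $\sigma\le1/16$, since replacing $\sigma$ by $\min\{\sigma,1/16\}$ changes only the constant. For small $c$, the conditions on $\epsilon$ give $k'\le k$ and $k\eta\le1/256$.

In both families, $M\le2/\gamma\le\epsilon^{-2}\le e^{k'/8}$. By Hoeffding's inequality, a Hamming ball of relative radius $1/4$ contains at most an $e^{-k'/8}$ fraction of the cube. The labels $c_u$ can therefore be chosen greedily.

In Family I we have $M\le2/\varsigma$, so
$$\sum_vp_v\le\tfrac14+M(\sigma^2+\eta)\le\tfrac14+2\sigma+2\sqrt{k\eta}\le\tfrac12.$$
In Family II, each $p_v\le1/2$. Both families are thus well defined.

**Lemma A.1.** In both families, $V_2^*(Y)=1-\frac14\mathbf 1[v\in Y]$ for task $v$, and $\sigma(r^v)\le\sigma$. Any algorithm that $(\epsilon,1/10)$-learns the family satisfies
$$K\gamma^2\Big(\frac2{p_0}+\frac1{M\varsigma^2}\Big)\ge\frac16.$$

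*Proof of Theorem 6.1.* In Family I, $2/p_0=8M\le16/\varsigma$ and $1/(M\varsigma^2)\le1/\varsigma$. Hence
$$K\ge\frac{\varsigma}{102\gamma^2}\ge\frac{\sigma+\sqrt\gamma}{204\gamma^2}.$$
Substitute $\gamma=40\epsilon/k$. ∎

*Proof of Theorem 6.6.* Use Family II. Let $\mathcal F_1$ be the $[0,1]$-valued linear functions of $\phi_1$, let $\mathcal F_2=\{r_2^v:v\in[M]\}$, and let $\mathcal F_h=\{0\}$ for $h>2$. Each class lies in a linear space of dimension at most $d$, so $d_K=O(d\log K)$. The backup of $r_2^v$ is $1-p_v/4\in\mathcal F_1$, so the class is Bellman complete. Lemma A.1 gives $K\ge1/(54\gamma^2)$. ∎

### A.2 Upper Bound

We may assume that $K$ exceeds $(d_KH)^7$ by a sufficiently large polylogarithmic factor, since otherwise the bound holds for any policy. Then $T,T_0\ge1$, $\tau_0\le1$ and $d_K,n,D<K$. For every scale, $D/\tau$ is an integer, and it is at most $(DK)^{1/3}\le K$.

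**Lemma A.2 (Coverage).** With probability at least $1-\delta/2$, for all $h$, all policies $\pi$ and all $W:\mathcal S\to[0,1]$,
$$\mathbb E_\pi W(s_h)\le C\,\mathbb E_{\nu_h}W+3\rho_0.$$

**Lemma A.3 (Estimation).** With probability at least $1-\delta/2$, for every scale $\tau$, step $h$ and $V\in\mathcal V_{h+1}$, the output of $\mathsf{Estimate}$ satisfies
$$\mathbb E_{\nu_h}\operatorname{err}_V\le20000\sqrt{\Gamma\tau}.$$

**Lemma A.4 (Planning).** Fix a reward and a scale, with $\kappa=\kappa_\tau$ and greedy policy $\hat\pi$. Let $b_h=\zeta+\operatorname{err}_{\hat V_{h+1}}$, with the error taken at step $h$. If $\mathbb E_\pi\sum_hb_h(s_h)\le\beta$ for all $\pi$, then
$$V_1^*(s_1)-8\kappa\sigma(r)^2-3\beta\ \le\ \hat V_1(s_1)\ \le\ V_1^{\hat\pi}(s_1)+\beta.$$

*Proof of Theorem 6.2.* Work on the events of Lemmas A.2 and A.3. Since $\operatorname{err}_V\le2$, we can apply Lemma A.2 to $\operatorname{err}_V/2$. This verifies the hypothesis of Lemma A.4 with $\beta=\beta_\tau$, for every reward and scale.

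The value of the returned policy is therefore at least $\max_\tau(\hat V_1(s_1)-\beta_\tau)$. Its suboptimality is at most $8\kappa_\tau\sigma(r)^2+4\beta_\tau$ for every $\tau$.

Choose the smallest scale with $\tau\ge\sigma(r)$. Then $\tau\le2(\sigma(r)+\tau_0)$ and $\kappa_\tau\sigma(r)^2\le\sqrt{\Gamma\tau}$, so the suboptimality is
$$O\big(HC\sqrt{\Gamma\sigma(r)}+H^{4/3}C\,\Gamma^{2/3}+H\rho_0\big).$$
Substitute $C=\tilde O(d_KH)$, $\Gamma=\tilde O(d_K^5H^3/K)$ and $\rho_0=\tilde O(d_K^3H^2/K)$. ∎

## B Proof of Lemmas in Appendix A

*Proof of Lemma A.1.* For task $v$, door $v$ pays $1$ if it is free and $3/4$ if it is jammed. Every other door pays at most $3/4$. This gives $V_2^*$, and hence $Q_1^*=1-p_v/4$.

By (1), the action $(v,\theta_v)$ is optimal. Its return is $1-\frac14\operatorname{Bernoulli}(\sigma^2)$, so $\sigma(r^v)\le\sigma$. Any first action $(u,x)$ loses at least $10\epsilon\,\Delta(x,\theta_v)$. If $\hat x$ is drawn from the first action of the policy returned for task $v$, then
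$$\mathbb E\,\Delta(\hat x,\theta_v)\le\tfrac1{10}+\tfrac1{10}=\tfrac15.\tag{4}$$

Let $\mathbb P_\theta$ be the law of the exploration record. It does not depend on the task. Let $\theta'$ be $\theta$ with bit $(v,i)$ flipped. Let $\bar{\mathbb P}_{\theta,v,i}$ be the law of the record in the MDP whose kernel is the average of the kernels for $\theta$ and $\theta'$. All averages below are uniform over $(\theta,v,i)$.

Pairing $\theta$ with $\theta'$ shows that the average error probability of $\hat x_i$ is at least $\frac12(1-\operatorname{avg}\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta'}))$. By (4), this average distance is at least $3/5$. The triangle inequality and symmetry give $\operatorname{avg}\operatorname{TV}(\mathbb P_\theta,\bar{\mathbb P}_{\theta,v,i})\ge3/10$. By Pinsker's and Jensen's inequalities,
$$\operatorname{avg}\operatorname{KL}(\mathbb P_\theta\,\|\,\bar{\mathbb P}_{\theta,v,i})\ge2(3/10)^2\ge1/6.\tag{5}$$

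Fix an action $(u,x)$, and let $\bar p_v$ be the jam probability under the averaged kernel. Then $|p_v-\bar p_v|=\gamma/2$. In Family I, this mass moves between $\{v\}$ and $\emptyset$. In Family II, only the Bernoulli variable of door $v$ changes. In both cases the other affected outcome has probability at least $1/2\ge\bar p_v$. Bounding KL by $\chi^2$, the divergence of one transition is at most $\gamma^2/(2\bar p_v)$.

We have $\bar p_v\ge p_0/4$ if $v\ne u$, and $\bar p_v\ge\sigma^2+\gamma/2\ge\varsigma^2/2$ if $v=u$. For every action, the average of this divergence over $(v,i)$ is thus at most $\gamma^2(2/p_0+1/(M\varsigma^2))$. In the KL chain rule, actions are distributed according to $\mathbb P_\theta$, which does not depend on $(v,i)$. Summing over the $K$ episodes and using (5) proves the lemma. ∎

The upper bound needs three more lemmas. Each concerns a single step, whose index we omit.

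**Lemma B.1 (Potential).** Let $m\le K$ be a positive integer.

(a) For any points $z_t$ and weights $\omega_t\in[0,1]$,
$$\sum_{t\le m}\sup_{f\in\mathcal G}\frac{\omega_t|f(z_t)|}{m\zeta+\sum_{i\le t}\omega_i|f(z_i)|}\le D.$$

(b) Every state $s$ has a nonempty set $G_s$ of at most $D$ actions such that $|f(s,a)|\le\zeta+\sum_{b\in G_s}|f(s,b)|$ for all $a$ and $f\in\mathcal G$.

(c) Let $(z,\omega)$ be a finitely supported random pair with $\omega\in[0,1]$, and let $(z',\omega')$ be an independent copy. Then
$$\ell(z,\omega)=\sup_{f\in\mathcal G}\frac{\omega|f(z)|}{\zeta+\omega|f(z)|/m+\mathbb E[\omega'|f(z')|]}$$
satisfies $\ell\le m$ and $\mathbb E\ell\le D$.

**Lemma B.2 (Types).** The admissible kernels can be partitioned into at most $2^{n^2}$ *types* with the following property. Suppose each of $P,P'$ is a mixture of kernels of a single type, where the two types may differ. Then
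$$P(y|z)-P'(y|z)=\xi(y)f_y(z)+e(y|z),$$
where $f_y\in\mathcal G$, $\xi\ge0$, $\sum_y\xi(y)\le4n$ and $\sum_y|e(y|z)|\le16n\zeta$ for all $z$.

**Lemma B.3 (Decoupling).** Fix a state $s$, suppressed from the notation, and a scale $\tau$. Put $m=D/\tau$. Let $u,v,w$ be i.i.d. indices with finite support. Each index $u$ carries a mixture $P_u$ of kernels of one type, an action $a_u$ and a function $g_u:\mathcal S\to[0,1]$. Independently of $(u,v)$, let $b$ equal $a_w$ with probability $1/2$, and otherwise be uniform on $G_s$. Define
$$X=\mathbb E\sum_yg_u(y)\,|P_u(y|a_u)-P_v(y|a_u)|,\qquad \Sigma=\mathbb E\sum_yg_u(y)^2P_u(y|a_u),$$
and $J=\mathbb E\,\mathsf H^2(P_u(\cdot|b),P_v(\cdot|b))$. For every $\kappa\in(0,1]$,
$$X\le\kappa(\Sigma+\tau^2)+\frac{12D^2J}{\kappa\tau}+112mn\zeta.$$

*Proof of Lemma A.2.* Fix a level, and note that $T_0\rho=C_0B$ and $B\ge192C_0L_0$. For a hypothesis $q$ of length $h$, put $e_j^q=f_j-P_jV^q_{j+1}\in\mathcal G_j$ for $j\le h$, and $e_j^q=0$ for $j>h$. Let $q_t$ and $\pi_t$ be the hypothesis and policy of episode $t$.

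*High probability events.* Apply Lemma D.1, with $\lambda=1/(24C_0)$ for (i) and $\lambda=1/2$ for (ii) and (iii). At all times and for all $j$:

(i) For all $q$ and $\psi\in\Psi_j$, if either $\sum_iV^q_{j+1}(s^i_{j+1})$ or $\sum_iP_jV^q_{j+1}(z^i_j)$ is at most $3T_0\rho$, then
$$\Big|\sum_i\psi(z_j^i)\big(V^q_{j+1}(s^i_{j+1})-P_jV^q_{j+1}(z^i_j)\big)\Big|\le B/2.$$

(ii) $\sum_i\mathbb E_{\pi_i}|e_j^{q_i}(z_j)|\le2\sum_i|e_j^{q_i}(z_j^i)|+4L_0$.

(iii) For all $f\in\mathcal C_j$, $\sum_if(z_j^i)\le2\sum_i\mathbb E_{\pi_i}f(z_j)+4L_0$.

This takes at most $2\cdot2^{3n}$ applications per level and step. By the choice of $L_0$, all of them hold with probability at least $1-\delta/2$.

*Every level ends with no hypothesis alive.* Suppose instead that it runs for $T_0$ episodes. Since $q_t$ is alive before episode $t$, the tests $\psi=-1$ give, by induction on $j$,
$$\sum_{i<t}V^{q_t}_{j+1}(s^i_{j+1})\le2T_0\rho+jB\le3T_0\rho.\tag{6}$$
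Take $\psi=\operatorname{sign}(f_j-f')$, where $f'\in\mathcal C_j$ is within $\zeta$ of $P_jV^{q_t}_{j+1}$. Then (2) and (i) give
$$\sum_{i<t}|e_j^{q_t}(z_j^i)|\le3B/2+2T_0\zeta.$$
In Lemma B.1(a), with $m=T_0$ and unit weights, the denominator for $f=e_j^{q_t}$ is thus at most $2B$. Hence $\sum_t|e_j^{q_t}(z_j^t)|\le2BD$.

On the other hand, telescoping gives $\sum_j\mathbb E_{\pi_t}e_j^{q_t}(z_j)=V_1^{q_t}(s_1)>\rho$. By (ii),
$$C_0B=T_0\rho\le H(4BD+4L_0)\le5HDB,$$
which contradicts $C_0=6HD$.

*Coverage.* The claim is trivial at step 1. Fix $W$ and $h<H$, and let $p=\max_\pi\mathbb E_\pi W(s_{h+1})$. Choose $f_h\in\mathcal C_h$ within $\zeta$ of $P_hW$. Going backwards, choose $f_j\in\mathcal C_j$ within $\zeta$ of $P_jV^q_{j+1}$. The resulting hypothesis has $V_1^q(s_1)\ge p-H\zeta$. If $V_1^q(s_1)\le2\rho_0$, then $p\le3\rho_0$ and we are done.

Otherwise $V_1^q(s_1)\in(\rho,2\rho]$ for some level $\rho$. Consider the end of that level. We claim that $q$ passes all tests at steps $j<h$. If it passes those before step $j$, the argument for (6) gives
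$$\sum_iP_jV^q_{j+1}(z^i_j)\le2T_0\rho+(j-1)B+T_0\zeta\le3T_0\rho.$$
By (i), each test statistic at step $j$ is then at most $B/2+T_0\zeta\le B$. This proves the claim.

Since $q$ is not alive, it fails a test at step $h$, so $\sum_if_h(z^i_h)>B$. By (iii), $\sum_i\mathbb E_{\pi_i}f_h(z_h)\ge B/4$. Therefore
$$\mathbb E_{\nu_{h+1}}W\ge\frac B{4\Lambda T_0}-\zeta=\frac{2\rho}C-\zeta.$$
It follows that $p\le2\rho+H\zeta\le C\,\mathbb E_{\nu_{h+1}}W+(C+H)\zeta$, and $(C+H)\zeta\le3\rho_0$. ∎

*Proof of Lemma A.3.* Write $\kappa=\kappa_\tau$. We first show that the value of the game in Section 5.1 is at most $601\sqrt{\Gamma\tau}$. The learner has finitely many deterministic strategies and the loss is bounded. By the minimax theorem, it suffices to give a strategy for each finitely supported prior on $(P,\nu,V)$.

Let $U$ record $V$, the type of $P$, and the elements of the cover nearest to $PV$ and $PV^2$. It takes at most $2^{Hn+n^2+2n}$ values, so its entropy is at most $L$.

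*Predictions.* In round $t$, condition on the past and on the current state $s_t$, which we suppress. Let $P_u$ be the posterior mean of $P$ given $U=u$. It is a mixture of kernels of one type. Let $\bar P=\mathbb E_uP_u$, with variance operator $\bar{\mathbb V}$. For every $W\in\mathcal V$, predict $\bar PW-\kappa\bar{\mathbb V}W$, rounded to the grid.

Let $V_u$ be the function recorded by $u$. For an action $a$, put
$$g_{u,a}=V_u-P_uV_u(a),\qquad \Sigma_{u,a}=P_ug_{u,a}^2(a),\qquad X_{u,a}=\sum_y|g_{u,a}(y)|\,|P_u(y|a)-\bar P(y|a)|.$$
At action $a$ we have
$$|\bar PV_u-P_uV_u|=|\bar Pg_{u,a}|\le\min\{1,X_{u,a}\}.$$
Moreover, $\bar{\mathbb V}V_u=\bar Pg_{u,a}^2-(\bar Pg_{u,a})^2$ is within $2X_{u,a}$ of $\Sigma_{u,a}$. The prediction for $V_u$ is therefore within $3X_{u,a}+\zeta$ of $P_uV_u-\kappa\Sigma_{u,a}$.

On the event $U=u$, the first two moments of $V_u$ under the true kernel are within $2\zeta$ of those under $P_u$. The variances then differ by at most $6\zeta$. The interval in (3) has center $PV-\kappa\mathbb VV$ and radius $\kappa\mathbb VV$, so
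$$\operatorname{err}_V(s_t)\le\max_a(3X_{u,a}-\kappa\Sigma_{u,a})_++15\zeta.\tag{7}$$

*Actions.* Let $a_u$ attain the maximum in (7). Set $g_u=|g_{u,a_u}|$ if the maximum is positive, and $g_u=0$ otherwise. Play the random action $b$ of Lemma B.3, with indices drawn from the posterior of $U$.

Since $\bar P=\mathbb E_vP_v$, the posterior mean of the right side of (7) is at most $3X-\kappa\Sigma+15\zeta$. Lemma B.3, applied with $\kappa/3$, bounds this by
$$\kappa\tau^2+\frac{108D^2J_t}{\kappa\tau}+351mn\zeta,\tag{8}$$
where $J_t$ is the quantity $J$ in round $t$.

*Information.* The mean squared distance between two i.i.d. vectors is at most twice their mean squared distance to any fixed vector. Together with $\mathsf H^2\le\operatorname{KL}$, this gives
$$J_t\le2\,\mathbb E_{u,b}\operatorname{KL}\big(P_u(\cdot|b)\,\|\,\bar P(\cdot|b)\big).$$
Given the past and $s_t$, the action is independent of $(P,\nu,V)$. The expectation of the right side is therefore $2I(U;y_t\mid\text{past},s_t,a_t)$. By the chain rule, $\sum_t\mathbb EJ_t\le2L$.

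*Output.* Draw $t$ uniformly from $[T]$. At each state $s$, output the prediction that would have been made in round $t$ had $s_t=s$, with an arbitrary value if $s$ has posterior probability zero. Given $(P,\nu,V)$ and the past, $s_t$ has law $\nu$. The expected loss is thus at most the average expectation of (8). Since $mn\zeta\le1/K\le\Gamma$, it is at most
$$\kappa\tau^2+\frac{600\,\Gamma}{\kappa\tau}=601\sqrt{\Gamma\tau}.$$

*Medians.* Condition on all data preceding a call to $\mathsf{Estimate}$. This fixes $\nu_h$ and $\mathcal V_{h+1}$. For a given $V$, call a run *good* if its loss is at most $8\cdot601\sqrt{\Gamma\tau}$. By Markov's and Hoeffding's inequalities, at least $3R/4$ runs are good, except with probability $e^{-R/32}$.

If the median misses the interval in (3) by $x$, then at least $R/2$ runs miss it by at least $x$, and at least $R/4$ of those are good. The error of the median is therefore pointwise at most $4/R$ times the sum of the errors of the good runs. Its mean under $\nu_h$ is at most $32\cdot601\sqrt{\Gamma\tau}\le20000\sqrt{\Gamma\tau}$. A union bound over at most $\Lambda H2^{Hn}$ triples $(\tau,h,V)$ finishes the proof. ∎

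*Proof of Lemma A.4.* By (3),
$$r_h+P_h\hat V_{h+1}-2\kappa\mathbb V_h\hat V_{h+1}-b_h\ \le\ \hat Q_h\ \le\ r_h+P_h\hat V_{h+1}+b_h.\tag{9}$$
The right side is nonnegative, so the upper bound survives clipping. Unrolling it gives
$$\hat V_h(s)-V_h^{\hat\pi}(s)\le\mathbb E_{\hat\pi}\Big[\sum_{j\ge h}b_j(s_j)\,\Big|\,s_h=s\Big].$$
At $h=1$, this is the second inequality of the lemma. Considering the policy that follows $\pi^*$ before step $h$ and $\hat\pi$ afterwards also gives $\mathbb E_{\pi^*}(\hat V_h-V_h^*)_+\le\beta$.

Put $x_h=\mathbb E_{\pi^*}(V_h^*-\hat V_h)_+$. Along trajectories of $\pi^*$ we have $V_h^*\in[0,1]$, and hence
$$(V_h^*-\hat V_h)_+\le(Q_h^*-\hat Q_h)_+,\qquad \mathbb V_h\hat V_{h+1}\le2\mathbb V_hV^*_{h+1}+2P_h|\hat V_{h+1}-V^*_{h+1}|.$$
The lower bound in (9) now yields
$$x_h\le(1+4\kappa)x_{h+1}+4\kappa\beta+\mathbb E_{\pi^*}\big[4\kappa\mathbb V_hV^*_{h+1}+b_h\big].$$
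Since $4\kappa H\le1/2$, we have $(1+4\kappa)^H\le2$. Therefore $x_1\le2(\beta/2+4\kappa\sigma(r)^2+\beta)$, which is the first inequality. ∎

## C Proof of Lemmas in Appendix B

*Proof of Lemma B.1.* Call $(z,\omega)$ *new* for a list of pairs $(z_i,\omega_i)$ if some $f\in\mathcal G$ satisfies
$$\omega|f(z)|>\zeta+\sum_i\omega_i|f(z_i)|.$$
Suppose each entry of a list is new for its predecessors. Squaring shows that, with weights $\omega_i/\zeta$, each entry contributes one to the sum in Definition 3.4. Since $d_K<K$, the list has at most $d_K$ entries.

(a) Keep $m$ initially empty lists. Append each pair to the first list for which it is new, and discard it if there is none. Suppose pair $t$ enters list $j$. Adding the inequalities for the first $j-1$ lists, and adding $\omega_t|f(z_t)|$ to both sides, gives
$$j\,\omega_t|f(z_t)|\le m\zeta+\sum_{i\le t}\omega_i|f(z_i)|\quad\text{for all }f\in\mathcal G.$$
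Its term is thus at most $1/j$. In the same way, the term of a discarded pair is at most $1/m$. The total is at most $1+d_K(1+\log K)\le D$.

(b) Append new pairs $((s,a),1)$ to a single list until none remains. If the list is empty, take any one action.

(c) The bound $\ell\le m$ is immediate. Apply (a) to $m$ i.i.d. pairs. Condition on pair $t$, and apply Jensen's inequality to the earlier pairs for each fixed $f$. This shows that the $t$-th term has expectation at least $\mathbb E\ell/m$. Sum over $t$. ∎

*Proof of Lemma B.2.* Let $P$ be admissible. For $W\in[-1,1]^{\mathcal S}$ we have $(1+PW)/2\in\mathcal F$. Let $A_j$ be the maximum of $|\det(PW_l(z_i))_{i,l\le j}|$ over such functions $W_l$ and points $z_i$, and let $A_0=1$.

For points attaining $A_n$, consider the symmetric convex set $\{(PW(z_i))_{i\le n}:\|W\|_\infty\le1\}$. It contains a cross-polytope of volume $2^nA_n/n!$, and it is covered by $2^n$ cubes of side $4\zeta$. Hence $A_n\le(4n\zeta)^n$. There is therefore a first $j<n$ with $A_{j+1}\le4n\zeta A_j$, and for this index $A_j>0$.

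Take $z_i,W_l$ attaining $A_j$. Define linear functionals $\mu_l$ by requiring $PW=\sum_l\mu_l(W)PW_l$ at $z_1,\dots,z_j$. For $\|W\|_\infty\le1$, Cramer's rule gives $|\mu_l(W)|\le1$. At any point $z$, the Schur complement formula bounds the interpolation error by $A_{j+1}/A_j$. Viewing each $\mu_l$ as a vector on $\mathcal S$, we obtain
$$\|\mu_l\|_1\le1,\qquad \Big\|P(\cdot|z)-\sum_lPW_l(z)\,\mu_l\Big\|_1\le4n\zeta.$$
Pad with $W_l=0$ and $\mu_l=0$ so that there are $n$ terms.

Define the type of $P$ as the tuple of cover elements nearest to the functions $(1+PW_l)/2$. There are at most $2^{n^2}$ types. In each type, fix a representative $P^\circ$, with functions $W_l^\circ$. Since $\|PW_l-P^\circ W_l^\circ\|_\infty\le4\zeta$,
$$\Big\|P(\cdot|z)-\sum_lP^\circ W_l^\circ(z)\,\mu_l\Big\|_1\le8n\zeta.\tag{10}$$
Averaging the vectors $\mu_l$ shows that mixtures within a type have a representation of the same form.

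Write (10) for both $P$ and $P'$, and put $\xi(y)=2\sum_l(|\mu_l(y)|+|\mu'_l(y)|)$. Then $\sum_y\xi(y)\le4n$. The function $Z_y=2\sum_l\mu_l(y)W_l^\circ/\xi(y)$ and its counterpart $Z'_y$ lie in $[-1,1]^{\mathcal S}$, where we take both to be zero if $\xi(y)=0$. Thus
$$f_y=P^\circ\tfrac{1+Z_y}2-P'^\circ\tfrac{1+Z'_y}2\in\mathcal G.$$
The difference of the two approximations in (10), evaluated at $y$, is exactly $\xi(y)f_y(z)$. ∎

*Proof of Lemma B.3.* For each next state $y$ separately, apply Lemma B.1(c) to the random pair $((s,a_u),g_u(y))$. This gives numbers $\ell_u(y)\in[0,m]$ with $\mathbb E_u\ell_u(y)\le D$. In particular,
$$\mathbb E_u\ell_u(y)^2\le mD=D^2/\tau.\tag{11}$$

Attach a weight function $\omega$ to the random action $b$. Let $\omega=g_w$ when $b$ is chosen as $a_w$, and let $\omega\equiv\tau$ when $b$ is drawn from $G_s$. Lemma B.1(b) gives $|f(a_u)|/m\le\zeta+\tau\,\mathbb E_{b'\sim G_s}|f(b')|$. By the definition of $\ell_u(y)$, every $f\in\mathcal G$ then satisfies
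$$g_u(y)|f(a_u)|\le2\ell_u(y)\big(\zeta+\mathbb E_{b,\omega}[\omega(y)|f(b)|]\big).$$

Apply this to the function $f_y$ that Lemma B.2 provides for $P_u-P_v$. Multiply by $\xi(y)$, sum over $y$, and average over $(u,v)$. The approximation errors total at most $16n\zeta+8mn\zeta+32mn\zeta$, so
$$X\le2\,\mathbb E\sum_y\ell_u(y)\,\omega(y)\,|P_u(y|b)-P_v(y|b)|+56mn\zeta.$$

For $p,q\ge0$ we have $|p-q|\le2\sqrt q\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$. Use this with $q=P_v(y|b)$, together with $\ell_u\omega\le m$ and the Cauchy–Schwarz inequality:
$$X\le4\sqrt{J\cdot\mathbb E\sum_y\ell_u(y)^2\omega(y)^2P_v(y|b)}+2mJ+56mn\zeta.\tag{12}$$

The index $u$ is independent of $(v,b,\omega)$, so (11) applies inside the square root. Since $g_w^2\le g_w$ and $(w,v)$ has the same law as $(u,v)$,
$$\mathbb E\sum_y\omega(y)^2P_v(y|b)=\frac{\tau^2}2+\frac12\,\mathbb E\sum_yg_w(y)^2P_v(y|a_w)\le\frac{\tau^2+\Sigma+X}2.$$
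The first term of (12) is therefore at most
$$\sqrt{\frac{8D^2J}\tau(\tau^2+\Sigma+X)}\le\frac\kappa2(\tau^2+\Sigma+X)+\frac{4D^2J}{\kappa\tau}.$$
Finally, $2mJ\le2D^2J/(\kappa\tau)$ and $\kappa X/2\le X/2$. Moving $X/2$ to the left and multiplying by two proves the lemma. ∎

## D Auxiliary Lemmas

The following is a standard form of Freedman's inequality.

**Lemma D.1.** Let $X_i,Y_i$ be adapted to a filtration, with $|X_i|\le Y_i\le1$. Let $\lambda\in(0,1/2]$ and $L>0$. With probability at least $1-3e^{-L}$, for all $t$,
$$\Big|\sum_{i\le t}(X_i-\mathbb E_{i-1}X_i)\Big|\le2\lambda\min\Big\{\sum_{i\le t}Y_i,\ \sum_{i\le t}\mathbb E_{i-1}Y_i\Big\}+\frac{2L}\lambda.$$

*Proof.* Let $Z_i$ be one of the sequences $X_i$, $-X_i$ or $-Y_i$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_{i-1}e^{\lambda Z_i}\le\exp(\lambda\mathbb E_{i-1}Z_i+\lambda^2\mathbb E_{i-1}Y_i).$$
By Ville's inequality, except with probability $e^{-L}$, at all times
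$$\sum_i(Z_i-\mathbb E_{i-1}Z_i)\le\lambda\sum_i\mathbb E_{i-1}Y_i+L/\lambda.$$
The first two choices of $Z_i$ give the bound in terms of $\sum_i\mathbb E_{i-1}Y_i$. The third gives $\sum_i\mathbb E_{i-1}Y_i\le2\sum_iY_i+2L/\lambda$, and substituting this yields the bound in terms of $\sum_iY_i$. ∎
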